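# Gaussian Summation and Nearest Neighbors in $N^{2-\Omega(1/\sqrt D)}$ Time for Polynomially Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

At small bandwidths, Gaussian summation with relative error contains nearest neighbor search. In fixed dimension $D$, the best known running time for both problems has been $N^{2-\Theta(1/D)}$. We give a dual-tree algorithm with running time $N^{2-\Omega(1/\sqrt D)}$, provided that the diameter of the data is at most polynomially many bandwidths. This bound holds for randomized summation at constant relative error. It also holds deterministically for exact nearest neighbors among points with polynomially bounded integer coordinates. With Taylor expansions we reach inverse-polynomial relative error deterministically, losing a logarithmic factor in the saving. The order $1/\sqrt D$ is optimal for methods that cover the sum by blocks of comparable terms. The improvement is asymptotic in $D$, and the constants are impractical.

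## 1 Gaussian Summation with Relative Error

We are given at most $N$ query points $x_q$ and at most $N$ reference points $x_r$ in $\mathbb R^D$, weights $w_r>0$, and a bandwidth $h$. The task is to compute every sum
$$G(x_q)=\sum_r w_r\,e^{-\|x_q-x_r\|^2/2h^2}$$
to relative error $\epsilon\in(0,1/2)$. Let $\Delta$ be the diameter of all the points divided by $h$. We assume that $\Delta\le N^\gamma$, where $D$ and $\gamma\ge1$ are fixed. The weights are unrestricted. Time counts real arithmetic operations, including $\exp$, $\log$ and rounding.

**Series expansions.** The Fast Gauss Transform (Greengard & Strain, 1991) takes almost linear time but controls only absolute error. Lee and Gray (2006) asked for relative error at every query, over the wide range of bandwidths met in cross-validation. They combined $O(D^p)$ expansions with the dual-tree recursion of Gray and Moore (2001), and found that the expansions stopped helping beyond five dimensions. We ask how much a recursion on pairs of nodes can save as $D$ grows.

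**The nearest neighbor barrier.** As $h$ decreases, $G(x_q)$ reveals the distance from $x_q$ to its nearest reference point. Following Yao (1982), the bound $N^{2-2/(\lceil D/2\rceil+1)+o(1)}$ was established for that problem (Agarwal et al., 1991; Matoušek, 1992). Recent work on softmax attention, which is a ratio of Gaussian sums, has caught up with such bounds. Gupta et al. (2025) obtained $\tilde O(N^{2-1/D})$, and Huang and Chen (2026) matched the best known bounds for maximum inner product search. Gupta et al. point out that a significantly larger saving requires faster search, even for polynomially bounded entries.

**Other regimes.** Under the Strong Exponential Time Hypothesis, no polynomial saving survives in dimension $2^{O(\log^*N)}$ (Chen, 2018). Faster algorithms are known when the density is bounded below (Charikar et al., 2020) or the coordinates are very small integers (Alman et al., 2016). We assume neither.

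**Low-rank matrices.** Savings governed by a square root are familiar in communication complexity. They occur for set disjointness under product distributions (Babai et al., 1986), and for low-rank matrices whose entries are Boolean or small nonnegative integers (Lovett, 2016; Hunter et al., 2024). Andoni et al. (2025) turn protocols of this kind into data structures. Our matrices have entries on many different scales, which those arguments do not cover.

**This paper.** For an absolute constant $c>0$ we prove the following.

- Exact nearest neighbors and maximum inner products, for polynomially bounded integer inputs, take deterministic time $O(N^{2-c/\sqrt D})$. Gaussian summation with $\Delta\le N^\gamma$ takes randomized time $O(N^{2-c/\sqrt D}\epsilon^{-2})$ (Theorem 2).
- For $\Delta\le N^\gamma$ and $\epsilon=N^{-O(1)}$, Gaussian summation takes deterministic time $O(N^{2-c/(\sqrt D\log(2\gamma D))})$. A bound of the same form holds for attention with polynomially bounded entries (Theorem 3).
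- Covering the sums by blocks of comparable terms can require total size $N^{2-O(1/\sqrt D)}$ (Theorem 4).

## 2 $O(\sqrt d)$ and $O(d)$ Pruning

Subtract each score $\langle q,r\rangle$ from the largest score of its query. The resulting matrix is nonnegative, has small rank $d$, and vanishes at the pairs we seek. Classical space partitions spend $O(d)$ bits of branching to halve the number of surviving pairs. We will spend $O(\sqrt d)$.

As in Babai et al. (1986), we repeatedly confine one side to a subspace. Suppose that the zeros of a typical column span a subspace of codimension $a$. Nonnegativity then forces the columns to behave like an $a$-dimensional set. This is a quantitative relative of the fact that the sharp points of a convex surface lie on low-dimensional surfaces (Zajíček, 1979). It lets us remove dimensions at a cost of $O(1/\rho)$ bits per halving for each dimension, unless $\rho$ bits per halving already suffice. Removing all $d$ dimensions balances at $\rho=O(\sqrt d)$.

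Logarithms are binary, $H$ is entropy, and $I$ is mutual information. The *cube* is $[-1,1]^d$. An affine function *crosses* a set if it takes both positive and negative values there. We need three standard tools.

**Lemma 1.** Cutting lemma (Chazelle & Friedman, 1990): *Given a probability distribution on affine functions on $\mathbb R^a$ and $k\ge0$, there is a partition of $\mathbb R^a$ into $O_a(2^{ak})$ Borel cells, each crossed with probability at most $2^{-k}$.*

The usual statement concerns finitely many hyperplanes and simplicial cells. It extends to distributions by taking a large sample, since the crossing events have bounded VC dimension.

**Lemma 2.** *(a) If $P$ has relative entropy at most $I$ from $P'$, an event of $P'$-probability at most $2^{-k}$ has $P$-probability at most $(I+1)/k$.*

*(b) Suppose $I(X;Y)\le I$ and a relation holds between $X$ and $Y$ with probability at least $1/5$. Then there is a list of at most $2^{10I+11}$ values of $Y$ such that $X$ is related to one of them with probability at least $1/20$.*

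*Proof.* Part (a) is data processing applied to the indicator of the event. For (b), let $k=10(I+1)$, and let $f(x)$ be the probability that $x$ is related to an independent copy of $Y$. By (a), the event that $X,Y$ are related and $f(X)<2^{-k}$ has probability at most $1/10$. Thus $f(X)\ge2^{-k}$ with probability at least $1/10$. Take $\lceil2^k\rceil$ independent samples of $Y$. □

**Lemma 3.** Pivoting: *From a compact set $Y\subset\mathbb R^d$ choose $y_1,y_2,\dots$, each farthest from the span of its predecessors, until all of $Y$ is within distance $\tau\ge0$ of their span $S$. Then the projection on $S$ of each $y\in Y$ has coefficients at most $2^d$ in absolute value in this basis. If $\tau>0$, the projection of any vector $u$ on $S$ has length at most $d2^d\tau^{-1}\max_i|\langle u,y_i\rangle|$.*

*Proof.* Let $e_j$ be the Gram–Schmidt basis and $c_j=\langle y_j,e_j\rangle>\tau$. Every $y\in Y$ has $|\langle y,e_j\rangle|\le c_j$. The matrix $(\langle y_i,e_j\rangle/c_j)$ is unit triangular with entries in $[-1,1]$. Its inverse therefore has absolute row and column sums at most $2^d$, which gives both claims. □

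## 3 Splitting Operators

Let $(U,V)$ be a pair of bounded random vectors, representing a pair that we must not lose. A *protocol* is a finite sequence $W=(Z_1,\dots,Z_n)$ of finite-valued *messages*. Each message is a Borel function of the earlier ones and of $U$ alone, of $V$ alone, or of both. We call the last kind *joint*. Define
$$\mathrm{cost}=H(W),\qquad \mathrm{joint}=\sum_{\text{joint messages}}H(Z_i\mid Z_{<i}),$$
$$\mathrm{gain}=\sum_{U\text{-messages}}I(Z_i;V\mid Z_{<i})+\sum_{V\text{-messages}}I(Z_i;U\mid Z_{<i}).$$

A *leaf* is a value $w$ of $W$ with positive probability. Its *height* is the maximum of $\langle u,v\rangle$ over $u\in\operatorname{supp}(U\mid w)$ and $v\in\operatorname{supp}(V\mid w)$.

If we continue with a further protocol in each leaf, each of the three quantities increases by its average over the leaves. A protocol for a pair of images $(\phi(U),\psi(V))$ is also a protocol for $(U,V)$. It has the same cost and joint, and at least the same gain.

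The next lemma relates gain to pruning and to the dependence between $U$ and $V$.

**Lemma 4.** *(a) $I(W;U)+I(W;V)\ge \mathrm{cost}-\mathrm{joint}+\mathrm{gain}$.*

*(b) Suppose all leaves have height at most $\delta$, and let $\zeta$ be a finite-valued function. There is a random vector $U'$ with the law of $U$ such that $\zeta(U')=\zeta(U)$, $\langle U',V\rangle\le\delta$, and*
$$I(U';V)\le \mathrm{gain}+\mathrm{joint}+H(\zeta(U)).$$

*Proof.* Part (a) is the chain rule. For (b), append $\zeta(U)$ to $W$ as a last message. Draw $U'$ from the law of $U$ given $W$, conditionally independently of $V$. Then $(U',W)$ has the law of $(U,W)$. Hence
$$I(U';V\mid Z_{<i})-I(U';V\mid Z_{\le i})$$
equals the gain of $Z_i$ for a one-sided message, and is at most $H(Z_i\mid Z_{<i})$ for any message. Sum over $i$ and use $I(U';V\mid W)=0$. □

## 4 Cost Bounds for One-Sided Splitting

The following lemma is where nonnegativity does its work. If the partners of $V$ span all but $a$ dimensions, then $V$ can be located at the price appropriate to dimension $a$.

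**Lemma 5.** *Let $1\le a\le d$ and $\sigma,\kappa>0$. There is a finite-valued map $\zeta$ of the cube into itself, with $\|\zeta(u)-u\|\le\sigma$, such that the following holds for all large $B$.*

*Let $U,V$ lie in the cube, with $\langle u,v\rangle\ge0$ on $\operatorname{supp}U\times\operatorname{supp}V$. Suppose $\langle U,V\rangle\le2^{-5B}$ and $I=I(U;V)<\infty$. Suppose also that $V$ is* regular *with probability at least $0.98$. This means that a subspace $E(V)$ of codimension at most $a$, Borel in $V$, satisfies*
$$\Pr\big(|\langle\zeta(U),y\rangle|\le\sigma\mid V\big)\le1/10\quad\text{for all unit }y\in E(V).$$
*Then there is a finite partition of $\operatorname{supp}V$ whose part $Z$ containing $V$ satisfies*
$$H(Z)\le50aI+\kappa B+O(1),\qquad \Pr\big(\langle U,v\rangle\le2^{-4B}\text{ for all }v\in Z\big)\ge0.8 .$$
*The map $\zeta$, the threshold for $B$, and the $O(1)$ depend only on $d,\sigma,\kappa$.*

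*Proof.* Fix $M=M(d,\sigma)\ge1$ with the following property. Let $E$ have dimension $m$, and let $z_1,\dots,z_m$ lie in the cube. If each of their projections on $E$ is at distance at least $\sigma/2$ from the span of the earlier projections, then
$$\|e\|\le (M/2)\max_i|\langle z_i,e\rangle|\qquad(e\in E).\tag{1}$$
Let $\zeta$ round to an $\eta$-net, where $\eta\le\min(\sigma,1/(4M^2))$ is chosen below. Put
$$\theta_r=\sqrt d\,(M\eta)^r,\qquad\tau_r=\eta\theta_r,\qquad\text{so that }\ \theta_{r+2}\le\tau_r/4 .$$
Let $n$ be least with $\theta_n\le2^{-4B}/4$. For large $B$ we have $2^{-5B}\le\tau_r/8$ for all $r<n$.

*Initial partition.* Put the irregular points in one part, which is never refined, and ignore null sets. Group the other points $v$ by two pieces of data.

- A subspace $E$ from a finite net, of the same dimension as $E(v)$. Each of its unit vectors is within $\sigma/(2\sqrt d)$ of a unit vector of $E(v)$.
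- The probabilities $\Pr(\zeta(U)=z\mid V=v)$, rounded down on a fixed grid so that their total stays at least $0.9$.

This costs $O(1)$ entropy. Normalizing the rounded probabilities gives each part a distribution $p$ with
$$\Pr(\zeta(U)=z\mid V=v)\ge0.9\,p(z),\qquad p\{z:|\langle z,y\rangle|\le\sigma/2\}\le1/9\tag{2}$$
for all its points $v$ and all unit $y\in E$.

Write $t\in E^\perp$ for the projection of $v$. Call a part *$\theta$-thin* if there is an affine map $\lambda:E^\perp\to E$ such that $e=v-t-\lambda(t)$ has length at most $\theta$ throughout the part. On such a part, put $\ell_u(t)=\langle u,t+\lambda(t)\rangle$. Then
$$|\langle u,v\rangle-\ell_u(t)|\le\sqrt d\,\theta .$$
To absorb this factor $\sqrt d$, we require in addition that $\eta\le1/(4\sqrt dM^2)$. Then $\sqrt d\,\theta_{r+2}\le\tau_r/4$ and $\sqrt d\,\theta_{n+1}\le2^{-4B}/4$.

We construct successively finer countable partitions in which the part $C_r$ containing $V$ is $\theta_r$-thin. The initial partition gives $C_0$. Round $r$ produces $C_{r+1}$ by a thinning step, followed, when $r\ge1$, by a cutting step that pays for round $r-1$.

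*Thinning in round $r<n$.* Let $\mu_z$ be the law of $U$ given $C_r$ and $\zeta(U)=z$. Say that $u$ *touches* $v$ if $\langle u,v\rangle\le\tau_r$. Let $k=k_r(v)$ be the least nonnegative integer such that
$$p\big\{z:\mu_z\{u\text{ touches }v\}\ge2^{-k}\big\}\ge1/2 .$$
It is finite almost surely, because $I<\infty$ makes the law of $U$ given $(V,\zeta(U))=(v,z)$ absolutely continuous with respect to $\mu_z$.

For each part and each $k$, draw a sequence of independent *trials*. A trial consists of $m=\dim E$ samples $z_i$ from $p$ and, for each $i$, a list of $2^k$ samples from $\mu_{z_i}$. It succeeds for $v$ if the $z_i$ meet the condition for (1) and every list has a member touching $v$. By (2), a trial succeeds with probability at least
$$\big((\tfrac12-\tfrac19)(1-e^{-1})\big)^m\ge5^{-d}.$$
Fix the draws so that the index of the first success has mean at most $5^d$.

Split $C_r$ according to $k$, this index, and the minimizer $\ell_i$ of $\ell_u(t)$ in each of the $m$ lists, breaking ties by list order. The minimizers are determined by the signs of at most $d4^k$ affine functions of $t$. So they take only $O_d(4^{ak})$ joint values.

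Every $u$ in the $i$-th list satisfies
$$\big|\langle u,v\rangle-\ell_u(t)-\langle z_i,e\rangle\big|\le\tau_r .$$
All these $\langle u,v\rangle$ are nonnegative, and one is at most $\tau_r$. Taking the minimum over the list gives
$$|\ell_i(t)+\langle z_i,e\rangle|\le2\tau_r .$$
By (1), $e$ is within $M\tau_r=\theta_{r+1}$ of an affine function of $t$. So the new parts are $\theta_{r+1}$-thin.

In the last round, $r=n$, we thin by simply rounding $e$ to accuracy $\theta_{n+1}$. This costs $O(1)$ entropy.

*Cutting to pay for round $r$.* This takes place after the thinning of round $r+1$. The parts now determine $k=k_r$, and their functions $\ell_u$ approximate $\langle u,v\rangle$ within $\tau_r/4$. Keep the laws $\mu_z$ from round $r$. Apply Lemma 1 with parameter $k$ to the functions $\ell_u-\tau_r/2$, with $u$ drawn from $\sum_zp(z)\mu_z$. The resulting parts are the $C_{r+2}$.

Fix one such part and a point $v$ in it. Given $V\in C_{r+2}$, the function $\ell_U-\tau_r/2$ is negative at $V$. Hence either $U$ touches $v$, or this function crosses the cell.

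Suppose $k\ge1$. By minimality of $k$, touching has $\mu_z$-probability below $2\cdot2^{-k}$ for at least half the $p$-mass of $z$. By Markov's inequality, crossing has $\mu_z$-probability at most $4\cdot2^{-k}$ for at least three quarters of it. So for at least a quarter of the $p$-mass, the law of $U$ given $(C_{r+2},z)$ has relative entropy at least $k-3$ from $\mu_z$. With $k_r=0$ on irregular points, (2) gives
$$\mathbb E\,k_r\le5\,I\big(U;C_{r+2}\mid C_r,\zeta(U)\big)+3 .$$
The chain rule, applied to even and odd $r$ separately, yields $\sum_{r<n}\mathbb E\,k_r\le10I+3n$.

*Total entropy.* We have $H(k_r)\le\mathbb E\,k_r+1$. So the thinning of round $r$ and the cutting that pays for it cost at most $4a\,\mathbb E\,k_r+O_d(1)$ together. Therefore
$$H(C_{n+1})\le40aI+O_d(n)+O(1).$$
The constant in $O_d(n)$ does not depend on $\eta$, while $n\le8B/\log(1/\eta)+O(1)$. Choose $\eta$ so small that this term is at most $\kappa B+O(1)$.

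*Final cut.* In each regular part $C_{n+1}$, apply Lemma 1 with parameter $10(I+1)$ to $\ell_U-2^{-4B}/2$, with $U$ drawn given that part. This adds entropy $10aI+O(1)$. Since $I(U;V\mid C_{n+1})\le I$, Lemma 2(a) shows that the function of the actual $U$ crosses the cell of $V$ with probability at most $0.1$. The function is negative at $V$. If it does not cross, then $\langle U,v\rangle\le2^{-4B}$ throughout the part.

Finally, merge all but finitely many parts into one of probability at most $0.05$. This does not increase entropy, and the total failure probability is below $0.2$. □

## 5 New Pruning Guarantee

Put $\rho_d=200\sqrt d$. For a penalty $\Lambda\ge1$, define the *value* of a protocol by
$$\mathrm{val}_d=\mathrm{cost}+\Lambda\cdot\mathrm{joint}-\rho_d\cdot\mathrm{gain}.$$

**Theorem 1.** *For all $d\ge0$, $\kappa>0$ and $\Lambda\ge1$ there is a constant $C$ with the following property. Let $L\ge0$, and let $(U,V)$ be a finitely supported pair in $\mathbb R^d$ with*
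$$-2^{-L}\le\langle u,v\rangle\le1\ \text{ on }\operatorname{supp}U\times\operatorname{supp}V,\qquad\langle U,V\rangle\le2^{-L}.$$
*Then some protocol has $\mathrm{val}_d\le\kappa L$ and all leaves of height at most $C2^{-L}$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $\rho=\rho_d$ and $\kappa'=\kappa/\rho$. Increasing $\Lambda$ strengthens the claim, so assume $\Lambda\ge\rho$. Suppose that no $C$ works.

**Step 1: a limiting pair that cannot be improved.** Define the *depth* of a leaf as $-\log\max(\text{height},2^{-L})$, which lies in $[0,L]$. For a finitely supported pair, choose a protocol minimizing $\mathrm{val}_d-\kappa\,\mathbb E(\text{depth})$. A minimizer exists because there are finitely many trees of nontrivial splits. Comparison with the empty protocol gives $\mathrm{val}_d\le\kappa L$.

By our supposition, these minimizers have leaves of height $\theta$ with $\theta2^L$ arbitrarily large. Condition on such a leaf. Choose a basis $u_i$ of maximum volume from the support of $U$. Replace $u$ by its coordinates in this basis and $v$ by $(\langle u_i,v\rangle/\theta)_i$, padding with zeros. Both now lie in the cube, and inner products have been divided by $\theta$.

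By minimality, every protocol for the new pair satisfies
$$\mathrm{val}_d\ge\kappa B\,\Pr(\text{height}<2^{-B})\tag{3}$$
for $0\le B\le\log(\theta2^L)$. Pass to a weak limit $(U,V)$ of these pairs as $\theta2^L\to\infty$. Then $\langle U,V\rangle=0$, and $\langle u,v\rangle\ge0$ on the product of the supports.

The limit satisfies (3) for every $B\ge0$. To see this, take a protocol $W$ for the limit and let $\xi>0$. Approximate its messages by functions constant on the cells of a grid with null boundaries, so that the transcript changes with probability at most $\xi$. By Fano's inequality, the value changes by $o(1)$ as $\xi\to0$. Cost and joint of the new protocol are continuous along our weakly convergent sequence. Its gain is lower semicontinuous, being a supremum over finite grids.

Now let each side also report whether its vector is at distance less than $\xi$ from its support in the corresponding leaf of $W$. Far along the sequence, both answers are yes with probability $1-O(\xi)$. These messages therefore cost $o(1)$. When both are yes, the height exceeds that of the leaf of $W$ by at most $O(\xi)$. Apply (3) along the sequence and let $\xi\to0$.

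One joint message can announce any Borel event $\Omega$ of positive probability. So (3) shows that every protocol for the pair conditioned on $\Omega$ satisfies
$$\mathrm{val}_d\ge-\frac{1+\Lambda}{\Pr\Omega},\qquad\text{and}\qquad\mathrm{val}_d\ge\kappa B-\frac{1+\Lambda}{\Pr\Omega}\ \text{ if all heights are below }2^{-B}.\tag{4}$$

**Step 2: the spans of the partners.** Conditionally on an event of positive probability, let $E(v)$ be the linear span of the law of $U$ given $V=v$. Let $F(u)$ be the span of the law of $V$ given $U=u$. Choose the event to minimize
$$\operatorname{ess\,sup}\dim E(V)+\operatorname{ess\,sup}\dim F(U),$$
and condition on it from now on. This changes only the constant numerator in (4).

Further conditioning can only shrink both spans. Hence both dimensions are almost surely constant. Moreover, given $V$, the vector $U$ almost surely puts no mass on any proper subspace of $E(V)$. Otherwise we could select such a subspace measurably and condition on membership in it, contradicting minimality. The same holds with the sides exchanged.

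By symmetry, assume that $a=\operatorname{codim}F(U)\ge\operatorname{codim}E(V)$. Since $\langle U,V\rangle=0$, we have $a\ge1$.

Choose an integer $n$ with $(2^n-1)\kappa'/5>d+1$, and put $\beta=20^{-n}$. By compactness of the unit sphere,
$$\sup_{y\in E(V),\,\|y\|=1}\Pr\big(|\langle U,y\rangle|\le2\sigma\mid V\big)\to0\quad\text{almost surely as }\sigma\to0 .$$
Fix $\sigma$ so that this supremum exceeds $\beta/1000$ with probability at most $\beta/100$. Take $\zeta$ from Lemma 5 with parameters $\sigma,\kappa'$.

Conditioned on any event $\Omega$ with $\Pr\Omega\ge\beta$, the vector $V$ is regular with probability at least $0.98$. Indeed, the exceptional set just described and the set where $\Pr(\Omega\mid V)<\beta/100$ each have conditional probability at most $0.01$.

**Step 3: choosing a scale.** For the pair conditioned on $\Omega$, let $\Gamma(\Omega,B)$ be the infimum of $I(U';V)$ over all $U'$ with the law of $U$ such that $\zeta(U')=\zeta(U)$ and $\langle U',V\rangle\le2^{-B}$. Resampling $U$ within a fine grid cell, keeping $\zeta$ fixed, gives $\Gamma(\Omega,B)\le dB+O(1)$.

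Take $B_0$ large. Below, implied constants do not depend on $B_0$. For $0\le i\le n$ put
$$\Gamma_i=\inf\{\Gamma(\Omega,5^iB_0):\Pr\Omega\ge20^i\beta\}.$$
Some $i<n$ satisfies $\Gamma_{i+1}\le10\Gamma_i+\kappa'5^iB_0$. Otherwise $\Gamma_n/(5^nB_0)$ would exceed $(2^n-1)\kappa'/5>d+1$.

Fix this $i$ and put $B=5^iB_0$. Choose $\Omega$ and $U'$ that come within $1$ of attaining $\Gamma_{i+1}$. Then $\langle U',V\rangle\le2^{-5B}$ and
$$I:=I(U';V)\le10\Gamma_i+\kappa'B+1.\tag{5}$$

**Step 4: removing dimensions cheaply.** Work conditionally on $\Omega$. We claim that for some $j\ge1$ there are at most $2^J$ subspaces of codimension at least $j$, where
$$J\le1000\,jI/\rho+\kappa'B+O(1),\tag{6}$$
such that one fixed side, $U$ or $V$, is within $O(2^{-2B})$ of one of them with probability at least $1/20$.

Apply Lemma 5 to $(U',V)$. It gives $Z$ with $H(Z)\le50aI+\kappa'B+O(1)$. Apply Lemma 3 with $\tau=2^{-2B}$ to the closure of each part, obtaining a subspace $S(Z)$. Then $V$ is always within $2^{-2B}$ of $S(Z)$. With probability at least $0.8$, $U'$ is within $O(2^{-2B})$ of $S(Z)^\perp$.

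*Case 1: $\Pr(\dim S(Z)\le\rho/20)<0.4$.* Put $j=\lfloor\rho/20\rfloor+1$. With probability at least $0.4$, the subspace $S(Z)^\perp$ is close to $U'$ and has codimension at least $j$. Since $I(U';Z)\le I$, Lemma 2(b) gives a list with $J=10I+11$, which satisfies (6). The list serves $U$ as well, because $U$ and $U'$ have the same law.

*Case 2: $\Pr(\dim S(Z)\le\rho/20)\ge0.4$.* Let $y_1(U),\dots,y_a(U)$ be an orthonormal basis of $F(U)^\perp$. In each part with $\dim S(Z)\le\rho/20$, consider the affine functions
$$t\mapsto\pm\langle y_l(U),t\rangle-2\cdot2^{-2B}\qquad(t\in S(Z)).$$
They are negative at the projection of $V$, since $V\in F(U)$.

Use Lemma 1 with parameter $k+\log(2d)$ to cut $S(Z)$. For $U$ drawn given $Z$, each cell is then crossed by one of these functions with probability at most $2^{-k}$. Let $Z^*$ be the resulting refinement of $Z$, and put $g=I(Z^*;U)$. Applying (4) to the single message $Z^*$ gives
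$$\rho g\le H(Z^*)+O(1)\le H(Z)+\rho k/20+C',$$
where $C'=O(1)$ does not depend on $k$. Choose $k=20(H(Z)+C')/\rho+20$, so that $g+1\le k/10$.

By Lemma 2(a), the cell of $V$ is crossed for the actual $U$ with probability at most $0.1$. So with probability at least $0.3$, the whole part $Z^*$ lies within $O(2^{-2B})$ of $F(U)$.

This last event depends only on $(U,Z^*)$. It keeps its probability if we replace $U$ by $U''$, drawn afresh given $Z^*$. Also $I(V;U'')=g$. Lemma 2(b) now gives a list of subspaces $F(u)$ for the side $V$, with $j=a$ and $J\le k+1$. The bound on $H(Z)$ gives (6).

**Step 5: induction.** Let $\Omega'\subset\Omega$ be the event found in Step 4, so that $\Pr\Omega'\ge20^i\beta$. Condition on $\Omega'$. The relevant side names its subspace, at cost at most $J$.

In each resulting leaf, project both vectors on that subspace and round them, within it, to accuracy $2^{-2B}$. Inner products on the supports change by $O(2^{-2B})$. After dividing them by $d+1$, we can apply the induction hypothesis in dimension $d-j$, with parameters $\kappa',\Lambda$ and $L=2B-O(1)$.

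The combined protocol has all heights $O(2^{-2B})$, hence below $2^{-B}$. It satisfies
$$\mathrm{val}_{d-j}\le J+2\kappa'B,\qquad\mathrm{joint}\le\mathrm{gain}+2\kappa'B .$$
The second inequality follows from the values of the inductive protocols, since $\Lambda\ge\rho$. Lemma 4(b) gives $\Gamma_i\le2\,\mathrm{gain}+2\kappa'B+O(1)$. By (5),
$$I\le20\,\mathrm{gain}+21\kappa'B+O(1).$$
Finally, $\rho_d-\rho_{d-j}\ge20000\,j/\rho$. Together with (6), this yields
$$\mathrm{val}_d\le J+2\kappa'B-\frac{20000\,j}{\rho}\,\mathrm{gain}\le(3+105\sqrt d)\,\kappa'B+O(1)\le0.54\,\kappa B+O(1).$$
For large $B_0$ this contradicts (4). □

We now restate the theorem in terms of blocks, which is the form the algorithm uses.

**Lemma 6.** *Fix $d\ge1$ and $\kappa>0$, and let $s=\rho_d/(\rho_d+1)$. Let $X,Y\subset\mathbb R^d$ be finite sets with probability weights $\mu,\nu$, and with $0\le\langle u,v\rangle\le1$ on $X\times Y$. For every $L\ge0$, the pairs with $\langle u,v\rangle\le2^{-L}$ can be covered by blocks $X'\times Y'$ on which $\langle u,v\rangle=O(2^{-L})$, with*
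$$\sum\big(\mu(X')\nu(Y')\big)^s=O\big(2^{\kappa L}\log^3n\big),\qquad n=|X||Y|+2 .$$

*Proof.* Average $\mu$ and $\nu$ with the uniform weights, which loses a factor of at most $4$. Let $(U,V)$ be uniform on the pairs still to be covered. Apply Theorem 1 with $\Lambda=\rho_d$. Lemma 4(a) gives
$$s\,\big(I(W;U)+I(W;V)\big)\ge H(W)-\kappa L .$$

Let $i=\lfloor\log(\Pr(U=u\mid W)/\mu(u))\rfloor$, evaluated at $u=U$, and define $j$ likewise for $V$. Then $\mathbb E\,i\ge I(W;U)-1$ and $\mathbb E\,j\ge I(W;V)-1$. Each of $i,j$ takes $O(\log n)$ values. Averaging $\log\Pr(W,i,j)+s(i+j)$, we find a triple $(w,i,j)$ of probability $\Omega(2^{-\kappa L-s(i+j)}/\log^2n)$.

Let $X',Y'$ be the supports of $U,V$ given this triple. Then $\mu(X')\le2^{-i}$ and $\nu(Y')\le2^{-j}$. So $(\mu(X')\nu(Y'))^s$ is at most $O(2^{\kappa L}\log^2n)$ times the fraction of the remaining pairs that this block covers. Repeat until all pairs are covered. The fractions sum to at most $1+\ln n$. □

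## 6 New Dual-tree Algorithm

Consider scores $\langle q,r\rangle$ between at most $N$ query vectors and at most $N$ reference vectors in $\mathbb R^d$. Let $s=\rho_{d+1}/(\rho_{d+1}+1)$, so that $1-s=\Omega(1/\sqrt d)$.

The *variation* of a block $Q\times R$ is the largest difference between two of its scores in the same row. Given $T>0$, a pair is *relevant* if its score is within $T$ of the overall maximum of its row. Figure 1 shows the recursion, in which $L$ is a large constant.

```
Cover(Q, R, θ)            // the variation of Q×R is at most θ
  if |Q||R| ≤ N^(2−α), output Q×R as small, return
  if θ ≤ 2^L T,        output Q×R as flat,  return
  normalize Q and R, and round them to a grid of constant size
  subtract each rounded score from its row maximum in this node
  cover the nearly zero entries by blocks (Lemma 6)
  forall blocks Q'×R', Cover(Q', R', 2^(−L/2) θ)
```

Figure 1: Covering the relevant pairs. Children may overlap.

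**Lemma 7.** *Fix $d$, $\kappa>0$ and $0<\alpha\le1/2$. There is a constant $C_1$ with the following property. Given a bound $\theta_0$ on the variation, the relevant pairs can be covered by* small *blocks, with $|Q||R|\le N^{2-\alpha}$, and larger* flat *blocks, with variation at most $C_1T$. The construction is deterministic. Its running time and the sum of $(|Q||R|)^s$ over all blocks are both $O(N^{2s}(1+\theta_0/T)^\kappa)$.*

*Proof.* At a node, fix $r_0\in R$ and apply Lemma 3 with $\tau=0$ to $R-r_0$. In linear time this writes
$$\langle q,r-r_0\rangle/\theta=\langle x,y\rangle,\qquad x\in[-1,1]^d,\quad y\in[-2^d,2^d]^d .$$
Round $x$ and $y$ so that their inner products change by at most $2^{-L}$. This leaves $2^{O_d(L)}$ distinct vectors. Weight each by the fraction of the node's points that it represents.

Let $m(x)$ be the largest rounded score in row $x$. The matrix $(m(x)-\langle x,y\rangle)/3$ has rank at most $d+1$ and entries in $[0,1]$. Its entries at relevant pairs are at most $2^{-L}$, since $\theta>2^LT$.

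Apply Lemma 6 with parameter $\kappa/4$. For a large enough constant $L$, every child has variation at most $2^{-L/2}\theta$, and
$$\sum_{\text{children}}(|Q'||R'|)^s\le2^{\kappa L/2}(|Q||R|)^s .$$
The rounded instance has constant size, so exhaustive search finds such a cover in constant time. Take $C_1=2^L$.

The depth is at most $1+(2/L)\log(1+\theta_0/T)$, which gives the stated bound on the sum over all nodes. An internal node takes time $O(N)$. This is $O((|Q||R|)^s)$, because $|Q||R|>N^{3/2}$ and $s\ge2/3$. □

By Lemma 7, the small blocks contain
$$O\big(N^{2-\alpha(1-s)}(1+\theta_0/T)^\kappa\big)\tag{7}$$
pairs in total. Evaluate all of these, and one entry in each row of each flat block. Within the time (7), this finds for every query a reference whose score $m_q$ is within $C_1T$ of the maximum.

For Gaussian sums we take $d=D+1$ and
$$q=(x_q/h,\ 1),\qquad r=\big(x_r/h,\ \ln w_r-\|x_r\|^2/2h^2\big).$$
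Then $G(x_q)=e^{-\|x_q\|^2/2h^2}\sum_re^{\langle q,r\rangle}$. References with $\ln w_r<\max_{r'}\ln w_{r'}-\Delta^2/2-T$ are never relevant. After dropping them we may take $\theta_0=\Delta^2+T$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for fixed $D$ and $\gamma$:*

*(a) For points with integer coordinates in $[-N^\gamma,N^\gamma]$, an exact nearest reference, farthest reference and maximum inner product for every query can be found deterministically in time $O(N^{2-c/\sqrt D})$.*

*(b) If $\Delta\le N^\gamma$, all sums $G(x_q)$ can be computed to relative error $\epsilon$, with probability at least $1-1/N$, in time $O(N^{2-c/\sqrt D}\epsilon^{-2})$.*

*Proof.* Take $\alpha=1/2$. In both parts $\theta_0/T\le N^{O(\gamma)}$, so a small enough $\kappa$ makes (7) at most $O(N^{2-(1-s)/4})$.

Each problem in (a) maximizes integer scores in dimension at most $D+1$. Take $T=1/(2C_1)$.

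For (b) we may assume $\epsilon\ge1/N$, since otherwise direct summation suffices. We use the exponential minimum estimator (Cohen, 1997). Divide each $w_r$ by an independent exponential variable of mean $1$. The reciprocal of the largest term of the modified sum is then exponential with mean $1/G(x_q)$. With $T=\epsilon/(10C_1)$, we find it within a factor $e^{\epsilon/10}$ for all queries at once. Average $O(\epsilon^{-2}\log N)$ independent repetitions, and apply a Chernoff bound and a union bound. □

For high precision we use series expansions, so the flat blocks must first be made disjoint. We do this with an approximate version of the rank-halving argument of Lovász and Saks (1988) and Nisan and Wigderson (1995).

**Theorem 3.** *There is an absolute constant $c>0$ such that, for fixed $D$ and $\gamma$ and for $\Delta\le N^\gamma$, all sums $G(x_q)$ can be computed deterministically to relative error $\epsilon$ in time*
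$$O\big(N^{2-c/(\sqrt D\log(2\gamma D))}+N^{1.3}\log^{2D+4}(N/\epsilon)\big).$$

*Proof.* Put
$$d'=D+2,\qquad t=\lceil\log(20\gamma d'^2)\rceil,\qquad\alpha=\frac1{10(t+1)},\qquad T=\ln(2N/\epsilon).$$
Pairs that are not relevant contribute at most $\epsilon G(x_q)/2$. Apply Lemma 7 with $\kappa$ small. The small blocks then contain $O(N^{2-\alpha(1-s)/2})$ pairs, and there are $M=O(N^{2\alpha})$ flat blocks $Q_i\times R_i$.

From each flat block, delete the rows whose evaluated entry is below $m_q-(C_1+1)T$. No relevant pair is lost. Define
$$A_{qr}=\frac{\langle q,r\rangle-m_q}{(2C_1+1)T}.$$
This matrix has rank at most $d'$ and entries $O(N^{2\gamma})$. On every flat block its entries lie in $[-1,1]$.

*A potential.* Let $\Phi(Q,R)$ be the logarithm of the largest absolute minor of $A$ within $Q\times R$, counting the empty minor as $1$. Lemma 3, applied to the row vectors and the column vectors, computes $\Phi$ within $O(1)$ in linear time. We claim that
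$$\Phi(Q\cap Q_i,R)+\Phi(Q,R\cap R_i)\le\Phi(Q,R)+O(1).\tag{8}$$

Keep only the rows and columns of the two minors on the left. This leaves a matrix $A'$ of bounded size. By the Cauchy–Binet formula, its largest squared minor is within a constant factor of $\det(\mathrm{Id}+A'A'^{\top})$. Zeroing the entries in $Q_i\times R_i$ moves the singular values by $O(1)$, so it changes such determinants by bounded factors. For $A'=\left(\begin{smallmatrix}0&X\\Y&*\end{smallmatrix}\right)$, taking a Schur complement gives
$$\det(\mathrm{Id}+A'A'^\top)\ge\det(\mathrm{Id}+XX^\top)\det(\mathrm{Id}+YY^\top).$$
This proves (8).

*Disjoint blocks.* Given $Q\times R$, call $i$ a *row index* if the first term of (8) has the smaller estimate, and a *column index* otherwise. Group the queries by the first row index $i$ with $q\in Q_i$, and let $Q^0$ be the ungrouped ones. Group the references likewise by column indices, leaving $R^0$.

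Pair each query group with $R$, and pair $Q^0$ with each reference group. These at most $M$ blocks are disjoint, and each has potential at most $\Phi(Q,R)/2+O(1)$. The remainder $Q^0\times R^0$ meets no flat block.

Start from the whole matrix and repeat for $t$ levels. This takes time $O(N(M+1)^{t+1})=O(N^{1.2})$. It leaves $O(N^{0.2})$ disjoint blocks that cover all flat blocks, each with $2^{d'\Phi}=O(N^{0.1})$.

*Expansion.* In such a block, $|A_{qr}|\le2^\Phi$. Place a grid in the coordinates of Lemma 3. It splits the references into $O((2^\Phi T)^{d'})=O(N^{0.1}T^{d'})$ cells of variation at most $1$.

In a cell containing $r_0$, write
$$e^{\langle q,r\rangle}=e^{\langle q,r_0\rangle}e^{\langle q,r-r_0\rangle}.$$
Replace the last factor by its Taylor polynomial of total degree $p=O(\log(1/\epsilon))$. This has $\binom{d+p}{d}$ terms and relative error at most $\epsilon/2$. Forming and evaluating all expansions takes time $O(N^{1.3}\log^{2d'}(N/\epsilon))$.

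Finally, sort the pairs of the small blocks to remove duplicates. Add directly those that lie in no expanded block, which we test by descending the $t$ levels. Every relevant pair is counted exactly once, and no pair is counted twice. □

Softmax attention with entries of size at most $N^\gamma$ reduces to $D+1$ Gaussian sums with $\Delta=O(N^\gamma)$. Take $h=1$, shift the values to be positive, and multiply the weight of each key $x_r$ by $e^{\|x_r\|^2/2}$. Theorem 3 therefore computes attention to any inverse-polynomial error in time $N^{2-\Omega(1/(\sqrt D\log(2\gamma D)))}$.

## 7 Lower Bound and Conclusions

Call a block *moderate* if, in each of its rows, the terms of the Gaussian sum differ by a factor of at most $e^N$. Single pairs are moderate, and so are the expansion cells of Theorem 3. The construction below uses the squaring map from incidence problems (Erickson, 2000) and random sets that avoid subspaces (Brass & Knauer, 2003).

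**Theorem 4.** *For every $D\ge20$ and infinitely many $N$, there is an instance with $\Delta\le N^5$ and the following property. Any family of moderate blocks whose union contains half of every sum $G(x_q)$ has $\sum(|Q|+|R|)\ge N^{2-O(1/\sqrt D)}$.*

*Proof.* Let $k$ be the largest multiple of $4$ with $k^2+k\le D$, and let $N=m^{k/4}$ for a large integer $m$. Draw $N$ points $x$ and $N$ points $y$ uniformly from $\{1,\dots,m\}^k$.

An affine subspace of dimension at most $k/2$ contains at most $m^{k/2}$ grid points. So the probability that $2k$ points of one side lie in such a subspace is
$$O\big(N^{2k}m^{-(k/2)(3k/2-1)}\big)=o(1).$$
Fix a draw where this does not happen.

Some value $\lambda$ of $\langle x,y\rangle$ is taken by at least $N^2/(km^2)=N^{2-8/k}/k$ pairs. Call these pairs *incident*. In a block consisting of incident pairs, the affine hulls of the two sides have orthogonal directions. One side therefore has fewer than $2k$ points.

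Take $h=1/N$ and
$$x_q=(-x\otimes x,\ 2\lambda x),\qquad x_r=(y\otimes y,\ y),\qquad w_r=e^{\|x_r\|^2/2h^2}.$$
Then $\Delta=O(Nm^3)\le N^5$ and $\langle x_q,x_r\rangle=\lambda^2-(\langle x,y\rangle-\lambda)^2$. Within a row, incident terms are equal, and all other terms are smaller by a factor of at least $e^{N^2}$.

The blocks must therefore cover a third of the incident pairs. In a moderate block, a row with one incident pair consists entirely of incident pairs. So the block covers at most $2k(|Q|+|R|)$ of them. □

For polynomially bounded $\Delta$, the saving available to dual-tree summation on moderate blocks is thus of order $1/\sqrt D$, up to the logarithmic factor in Theorem 3. Theorem 4 does not restrict algorithms of other kinds.

The constants are far from practical. The exponent improves on earlier bounds only for very large $D$, and the compactness argument gives no explicit bound on $L$. It remains open whether the assumption on $\Delta$ can be removed.
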